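# On James's theorem for nonconvex functionals and the countable additivity of local priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

By James's theorem, a Banach space $E$ is reflexive if its dual norm has a subgradient in $E$ at every point. We show that convexity is not needed. If $g:E^*\to\mathbb R$ is norm continuous, weak\* Borel, and has at each point a Fréchet subgradient or supergradient in $E$, then its conjugate on $E$ has weakly compact sublevel sets. If, in addition, some set $\{g<\lambda\}$ is nonempty and bounded, then $E$ is reflexive. For separable $E$, reflexivity also follows if some bounded closed subset of $E^*$ with nonempty interior has a nonzero Fréchet normal in $E$ at each boundary point. This last statement fails without separability. Finally, consider a monotone continuous functional on bounded measurable functions that increases strictly when a positive constant is added. We show that it has the Lebesgue property as soon as it has a countably additive local prior at each point.

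## 1 Introduction

James [16] proved that a bounded, closed, and convex subset $C$ of a Banach space $E$ is weakly compact if every element of $E^*$ attains its supremum on $C$. The hypothesis has a differential reading: the support function of $C$ has, at every point of $E^*$, a subgradient that lies in $E$ and not merely in $E^{**}$. A subgradient of a convex function provides a global inequality. We show that the theorem survives when convexity is dropped, so that subgradients carry only infinitesimal information.

There are three main results. Theorem 1 extends James's theorem, in every Banach space, to norm continuous and weak\* Borel functions on $E^*$ that have everywhere a Fréchet subgradient or supergradient in $E$. For locally Lipschitz functions, a weaker condition on directional derivatives is enough. Theorem 2 is a geometric version for separable $E$: the dual ball can be replaced by any bounded closed set with nonempty interior, and supporting hyperplanes by Fréchet normals. Proposition 3 shows that separability cannot be dropped there. Theorem 3 is an ordinal version for monotone continuous functionals on complete M-spaces.

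The question comes from decision theory. A preference over uncertain acts is represented by a monotone functional $g$ of their utility profiles. The priors that matter to the decision maker are computed from the differentials of $g$ (Ghirardato, Maccheroni, and Marinacci [13], Ghirardato and Siniscalchi [14]). Cerreia-Vioglio, Maccheroni, and Marinacci [6] consider a continuous and quasiconcave $g$ whose Clarke-Rockafellar differential at $x$ is nonempty and does not contain $0$. They prove that the closure of the normalized Clarke-Rockafellar differential is the normalized Greenberg-Pierskalla differential. Under quasiconcavity, then, the priors that describe behavior near an act also support the preference globally.

These priors are only finitely additive. Their countable additivity is tied to a global property, Arrow's [1] monotone continuity, which in functional form is the *Lebesgue property*: $g(x_n)\to g(x)$ whenever a bounded sequence $x_n$ converges pointwise to $x$. Without quasiconcavity, the bridge between local and global priors is lost. Does one countably additive local prior at each act still force the Lebesgue property? Three lines of work bear on this.

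1. For maxmin preferences, Chateauneuf, Maccheroni, Marinacci, and Tallon [7] relate monotone continuity to weakly compact sets of countably additive priors. For monotone convex functionals on $L^\infty$, the Lebesgue property is equivalent to the existence of a countably additive subgradient at each point (Jouini, Schachermayer, and Touzi [17], Delbaen [10], Owari [22]). The hard implication is a form of James's theorem.

2. Orihuela and Ruiz Galán [21] and Saint Raymond [25] extend James's theorem to functions $f$ on $E$ all of whose linear perturbations attain their minimum (see also Moors and White [19]). Although $f$ need not be convex, the hypothesis concerns the subgradients of the convex function $f^*$. The quantitative, one-sided, and conic versions [4], [5], [20] concern support functions. The inequality of Simons [26] and its extension by Deville and Finet [11] also require convexity.

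3. Outside convexity, Azagra and Deville [2] show that James's theorem fails if the unit ball of $E$ is replaced by a starlike body in $E$. Here the nonconvex object lives in $E^*$ instead. For everywhere differentiable functions, information on the range of the derivative follows from variational principles (see [12]), but the substance of James's theorem lies at the kinks. There, the mean value inequality of Clarke and Ledyaev [8] yields *some* generalized gradient that is large on a convex set of directions. It does not by itself control a prescribed selection of subgradients.

Corollary 2 answers the question positively for continuous functionals that increase strictly along constants. Our main tool, Proposition 2, is a mean value inequality that controls all subgradients and supergradients at a suitable point. We are not aware of an earlier version of it, or of Theorems 1–3, for nonconvex functions or sets.

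Three ideas in the proofs are borrowed. Lemma 3 adapts the maximality argument of Bishop and Phelps [3] to a shrinking sequence of cones. Lemma 1 extends to Borel functions a stabilization step in Pryce's proof [23] of James's theorem. Averaging over a Hilbert cube, which we use in the Lipschitz case, is a standard device in differentiability theory (see Mankiewicz [18]).

## 2 Mathematical preliminaries

### 2.1 Basic notions

Throughout, $E$ and $Y$ are real Banach spaces. Topological terms refer to the norm unless we say otherwise. We write $\langle \xi,y\rangle=\xi(y)$ for $\xi\in Y^*$ and $y\in Y$. When $Y=E^*$, we regard $E$ as a subspace of $Y^*$. The *polar* of $A\subseteq E^*$ and the *conjugate* of $g:E^*\to\mathbb R$ are
$$A^\circ=\{\xi\in E:\langle\xi,y\rangle\le 1\ \ \forall y\in A\},\qquad g^*(\xi)=\sup_{y\in E^*}\{\langle\xi,y\rangle-g(y)\}\quad\forall\xi\in E.$$
A function on $E^*$ is *weak\* Borel* if it is measurable for the $\sigma$-algebra generated by the weak\* open sets. Weak\* lower semicontinuous functions are examples.

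For a bounded sequence $\mathbf a=(a_n)$ in $Y$, let $K_n(\mathbf a)$ be the closed convex hull of $\{a_m:m\ge n\}$. For bounded sequences $\mathbf a$ and $\mathbf b$, write $\mathbf b\prec\mathbf a$ if each $K_n(\mathbf a)$ contains some $K_m(\mathbf b)$. This relation is reflexive and transitive, and it holds if $b_n\in K_n(\mathbf a)$ for all $n$.

When $Y=E^*$, let $W(\mathbf a)$ be the intersection of the weak\* closures of the sets $K_n(\mathbf a)$. It is nonempty and weak\* compact, and
$$\liminf_n\langle\xi,a_n\rangle\le\langle\xi,w\rangle\le\limsup_n\langle\xi,a_n\rangle\qquad\forall\xi\in E,\ \forall w\in W(\mathbf a).\tag{1}$$
If $\mathbf b\prec\mathbf a$, then $W(\mathbf b)\subseteq W(\mathbf a)$. Deleting finitely many terms affects neither $\prec$ nor $W$. The next two lemmas are proved in the Appendix.

**Lemma 1** *Let $\mathbf a,\mathbf a^1,\mathbf a^2,\dots$ be bounded sequences in $E^*$.*

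1. *If $\mathbf a^{j+1}\prec\mathbf a^j$ for all $j$, then there is $\mathbf b$ with $\mathbf b\prec\mathbf a^j$ for all $j$.*
2. *Given countably many weak\* Borel functions from $E^*$ to $\mathbb R$, there is $\mathbf b\prec\mathbf a$ such that each of them is constant on $W(\mathbf b)$.*

**Lemma 2** *If $C\subseteq E$ is bounded, closed, convex, and not weakly compact, then there is a bounded sequence $\mathbf f$ in $E^*$ such that*
$$\sup_{\xi\in C}\langle\xi,h-w\rangle\ge2\qquad\forall h\in K_1(\mathbf f),\ \forall w\in W(\mathbf f).$$

### 2.2 Nonsmooth differentials

Let $g:Y\to\mathbb R$ and $y\in Y$. An element $\xi\in Y^*$ is a *Fréchet subgradient* of $g$ at $y$ if
$$\liminf_{h\to0}\frac{g(y+h)-g(y)-\langle\xi,h\rangle}{\|h\|}\ge0.$$
It is a *Fréchet supergradient* if $-\xi$ is a Fréchet subgradient of $-g$. We use two sets of differentials:

(i) $\partial_F^\pm g(y)$ consists of the elements of $Y^*$ that are either Fréchet subgradients or Fréchet supergradients of $g$ at $y$;

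(ii) $\partial_D g(y)$ consists of the $\xi\in Y^*$ such that
$$\langle\xi,h\rangle=\frac{d}{dt}g(y+th)\Big|_{t=0}$$
for every direction $h$ in which this two-sided derivative exists.

Testing a subgradient or supergradient on $h$ and $-h$ shows that $\partial^\pm_Fg(y)\subseteq\partial_Dg(y)$. For the same reason, $\partial_Dg(y)$ contains all directional (Dini) subgradients and supergradients. If $\Lambda$ is a bounded linear map from a Banach space into $Y$, the definitions give
$$\xi\in\partial g(\Lambda z)\implies\xi\circ\Lambda\in\partial(g\circ\Lambda)(z)\qquad\text{for }\partial=\partial_F^\pm\text{ and }\partial=\partial_D.\tag{2}$$

Let $S\subseteq Y$ and $b\in S$. An element $\xi\in Y^*$ is a *Fréchet normal* to $S$ at $b$ if, for each $\varepsilon>0$, we have $\langle\xi,y-b\rangle\le\varepsilon\|y-b\|$ for all $y\in S$ close enough to $b$. In that case, for every bounded sequence $(d_n)$,
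$$0<t_n\to0\ \text{ and }\ b+t_nd_n\in S\ \ \forall n\quad\implies\quad\limsup_n\langle\xi,d_n\rangle\le0.\tag{3}$$

### 2.3 Local priors

As in [6], an *M-space* is an Archimedean Riesz space $X$ with unit $e$, normed by $\|x\|=\inf\{\lambda\ge0:|x|\le\lambda e\}$. The main complete examples are the space $B(\Omega,\Sigma)$ of bounded functions measurable for a $\sigma$-algebra $\Sigma$, and $L^\infty(\Omega,\Sigma,P)$. Let $\Delta$ be the set of positive $\xi\in X^*$ with $\langle\xi,e\rangle=1$. In the two examples, its elements are finitely additive probabilities.

Let $g:X\to\mathbb R$ be monotone and continuous, and suppose that
$$g(x+te)>g(x)\qquad\forall x\in X,\ \forall t>0.\tag{4}$$
The *normalized Greenberg-Pierskalla differential* $\partial^N_{GP}g(x)$ is the set of $\xi\in\Delta$ such that $\langle\xi,y\rangle\le\langle\xi,x\rangle$ implies $g(y)\le g(x)$. We call $\xi\in\Delta$ a *local prior* at $x$ if it has at least one of the following properties:

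(U) for each $y$ with $\langle\xi,y\rangle<0$, we have $g(x+ty)\le g(x)$ for all small enough $t>0$;

(L) for each $y$ with $\langle\xi,y\rangle>0$, we have $g(x+ty)\ge g(x)$ for all small enough $t>0$.

The threshold on $t$ may depend on $y$. We write $\Pi g(x)$ for the set of local priors at $x$. The notion is ordinal, and it follows the description of beliefs through willingness to trade in Rigotti, Shannon, and Strzalecki [24]. Applying (U) to $y+\eta e$ for small $\eta>0$ and using (4), we see that (U) implies its strict form:
$$\langle\xi,y\rangle<0\implies g(x+ty)<g(x)\text{ for all small enough }t>0.\tag{5}$$

In the quasiconcave case, local priors are exactly the priors studied in [6].

**Proposition 1** *Let $g:X\to\mathbb R$ be monotone and continuous, and let it satisfy (4).*

1. *$\Pi g(x)$ contains $\partial^N_{GP}g(x)$, and it contains $\xi/\langle\xi,e\rangle$ for every nonzero $\xi\in\partial_F^\pm g(x)$.*
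2. *If $g$ is quasiconcave, then $\Pi g(x)=\partial^N_{GP}g(x)\ne\emptyset$.*

**Proof.** 1. Elements of $\partial^N_{GP}g(x)$ satisfy (U). By monotonicity, every $\xi\in\partial_F^\pm g(x)$ is positive, so $\langle\xi,e\rangle>0$ if $\xi\neq0$. After normalization, subgradients satisfy (L) and supergradients satisfy (U).

2. Let $\xi$ satisfy (U). If $\langle\xi,y-x\rangle<0$, then $g(y)<g(x)$, because otherwise quasiconcavity would give $g\ge g(x)$ on the segment from $x$ to $y$, against (5). If $\langle\xi,y-x\rangle=0$, apply this to $y-\eta e$ and let $\eta\downarrow0$. Hence $\xi\in\partial^N_{GP}g(x)$.

Now let $\xi$ satisfy (L). By [6, Proposition 2], there is $\xi'\in\partial^N_{GP}g(x)$. Suppose $\xi\ne\xi'$. Since both equal $1$ at $e$, some $y$ has $\langle\xi,y\rangle>0>\langle\xi',y\rangle$. Then (L) for $\xi$ contradicts (5) for $\xi'$. ■

## 3 Results

All three theorems rest on the following lemma. It finds a point at which an open set is left along directions taken arbitrarily far down a decreasing sequence of convex sets.

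**Lemma 3** *Let $K_1\supseteq K_2\supseteq\cdots$ be nonempty, bounded, closed, and convex subsets of $Y$. Let $U$ be a relatively open subset of $Y\times[0,1]$ that contains $(0,0)$ and is disjoint from $K_1\times\{1\}$. Then there are $\tau\in(0,1]$, $z\in\tau K_1$, numbers $0<t_n\to0$, and vectors $h_n\in K_n$ such that $(z,\tau)\notin U$ and, for each $n$,*

1. *$(z-t_nh_n,\tau-t_n)\in U$;*
2. *$(z+th,\tau+t)\notin U$ for all $h\in K_n$ and $t\ge1/n$.*

**Proof.** The sets $C_n=\{(th,t):t\ge0,\ h\in K_n\}$ form a decreasing sequence of closed convex cones. Put $p_1=(0,0)$. Given $p_n=(z_n,\tau_n)\in U$, let $T_n\le1$ be the supremum of the second coordinate over $U\cap(p_n+C_n)$. Choose $p_{n+1}$ in this set with $\tau_{n+1}>T_n-1/n$.

For $m\ge n$ we have $p_m-p_n\in C_n$. Thus $(\tau_n)$ is nondecreasing and $\|z_m-z_n\|\le(\tau_m-\tau_n)\sup_{h\in K_1}\|h\|$. By completeness, $p_n$ converges to some $p=(z,\tau)$, and $p-p_n\in C_n$ for all $n$. In particular, $z\in\tau K_1$.

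Let $h\in K_n$ and $t\ge1/n$. The point $p+(th,t)$ lies in $p_n+C_n$, and its second coordinate is at least $\tau_{n+1}+1/n>T_n$. So it is not in $U$, which proves point 2.

Suppose $p\in U$. Then $\tau<1$, because $U$ misses $K_1\times\{1\}$. As $U$ is open and $K_1$ is bounded, $p+(h/n,1/n)\in U$ for large $n$ and $h\in K_n$. This contradicts point 2. Therefore $p\notin U$, and so $p\ne p_n$. It follows that $p-p_n=(t_nh_n,t_n)$ with $h_n\in K_n$ and $0<t_n\to0$. This gives point 1 and $\tau>0$. ■

**Lemma 4** *Let $(K_n)$ be as in Lemma 3, let $g:Y\to\mathbb R$ be continuous, let $y\in Y$, and let $r<\inf_{h\in K_1}g(y+h)-g(y)$. Then there are $z\in y+[0,1]K_1$, $\delta>0$, numbers $0<t_n\to0$, and vectors $h_n\in K_n$ such that, for each $n$,*
$$g(z-t_nh_n)<g(z)-rt_n,\tag{6}$$
$$g(z+th)\ge g(z)+rt\qquad\text{if }h\in K_n\text{ and }1/n\le t\le\delta.\tag{7}$$

**Proof.** Choose $\lambda$ with $g(y)<\lambda<\inf_{h\in K_1}g(y+h)-r$. Apply Lemma 3 to
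$$U=\{(u,s)\in Y\times[0,1]:g(y+u)-rs<\lambda\}.$$
Call the resulting point $(u,\tau)$ and put $z=y+u$. Since $(u,\tau)$ lies in the closure of $U$ but not in $U$, we have $g(z)-r\tau=\lambda$. Since $u\in\tau K_1$, the choice of $\lambda$ rules out $\tau=1$. With $\delta=1-\tau$, points 1 and 2 become (6) and (7). ■

**Proposition 2** *Let $g:Y\to\mathbb R$. Assume either that $g$ is continuous and $\partial=\partial_F^\pm$, or that $g$ is locally Lipschitz and $\partial=\partial_D$. Let $\mathbf a$ be a bounded sequence in $Y$, let $y\in Y$, and let*
$$r<\inf_{h\in K_1(\mathbf a)}g(y+h)-g(y).\tag{8}$$
*Then there are $z\in Y$ and $h_n\in K_n(\mathbf a)$ such that*
$$\liminf_n\langle\xi,h_n\rangle\ge r\qquad\forall\xi\in\partial g(z).\tag{9}$$

**Proof.** Write $K_n=K_n(\mathbf a)$ and $M=1+\sup_n\|a_n\|$.

*The continuous case.* Take $z$, $t_n$, and $h_n$ from Lemma 4. If $\xi$ is a Fréchet subgradient at $z$, then (6) gives
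$$-t_n\langle\xi,h_n\rangle-o(t_n)\le g(z-t_nh_n)-g(z)<-rt_n.$$
If $\xi$ is a Fréchet supergradient at $z$, then (7) gives, for large $n$,
$$r/n\le g(z+h_n/n)-g(z)\le\langle\xi,h_n\rangle/n+o(1/n).$$
Either way, (9) holds.

*The locally Lipschitz case.* Choose $r'>r$ that still satisfies (8). Let $z_0$ and $\delta$ be the point and the number given by Lemma 4 for $r'$. For some $L,\rho>0$, the function $g$ is $L$-Lipschitz on the open ball of radius $2\rho$ about $z_0$. Let $\hat g$ be an $L$-Lipschitz function on $Y$ that agrees with $g$ on this ball. Fix $t\in(0,\delta]$, $\varepsilon>0$, and $N\in\mathbb N$ such that
$$tM<\rho,\qquad\varepsilon M<\rho,\qquad2L\varepsilon M<(r'-r)t,\qquad N\ge1/t.$$
By (7), $\hat g(z_0+th)\ge\hat g(z_0)+r't$ for all $h\in K_N$.

Let $\mu$ be the product Lebesgue measure on $[0,1]^{\mathbb N}$, and put
$$v(\omega)=\varepsilon\sum_j2^{-j}\omega_ja_j,\qquad H(u)=\int\hat g(u+v(\omega))\,d\mu(\omega).$$
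Then $H$ is Lipschitz and $|H-\hat g|\le L\varepsilon M$. Hence $\inf_{h\in tK_N}H(z_0+h)-H(z_0)>rt$. Apply Lemma 4 to $H$ at $z_0$, with $rt$ in place of $r$ and with all the sets equal to $tK_N$. By (7), we obtain $z_1$ with $\|z_1-z_0\|<\rho$ such that
$$H(z_1+sa_n)\ge H(z_1)+rs\qquad\text{for all }n\ge N\text{ and all small }s>0.\tag{10}$$

A Lipschitz function of the single variable $\omega_n$ is differentiable almost everywhere. By Fubini's theorem, for almost every $\omega$ all the derivatives
$$d_n(\omega)=\frac{d}{ds}\hat g(z_1+v(\omega)+sa_n)\Big|_{s=0}$$
exist, and $|d_n|\le LM$. By (10) and dominated convergence, $\int d_n\,d\mu\ge r$ for $n\ge N$. Fatou's lemma then yields $\int\limsup_nd_n\,d\mu\ge r$. So there is $\omega$ at which every $d_n(\omega)$ exists and $\limsup_nd_n(\omega)\ge r$.

Put $z=z_1+v(\omega)$. Since $g=\hat g$ near $z$, every $\xi\in\partial_Dg(z)$ has $\langle\xi,a_n\rangle=d_n(\omega)$ for all $n$. A subsequence $(h_n)$ of $\mathbf a$ along which $d_n(\omega)$ tends to its upper limit satisfies (9). ■

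Under either assumption of Proposition 2, suppose that a set $B\subseteq Y^*$ meets $\partial g(z)$ for every $z$. Since $\liminf_n\langle\xi,h_n\rangle\le\limsup_n\langle\xi,a_n\rangle$, we obtain
$$\inf_{h\in K_1(\mathbf a)}g(y+h)-g(y)\le\sup_{\xi\in B}\limsup_n\langle\xi,a_n\rangle.\tag{11}$$
When $g=\max_{\xi\in B}\langle\xi,\cdot\rangle$ and $y=0$, this is Simons's inequality for a boundary $B$.

**Theorem 1** *Let $E$ be a Banach space and let $g:E^*\to\mathbb R$ be weak\* Borel. Assume one of the following:*

*(a) $g$ is continuous and $\partial_F^\pm g(y)\cap E\ne\emptyset$ for all $y\in E^*$;*

*(b) $g$ is locally Lipschitz and $\partial_Dg(y)\cap E\ne\emptyset$ for all $y\in E^*$.*

*Then $\{g<\lambda\}^\circ$ is weakly compact for every $\lambda>g(0)$, and $\{\xi\in E:g^*(\xi)\le c\}$ is weakly compact for every $c\in\mathbb R$. If some set $\{g<\lambda\}$ is nonempty and bounded, then $E$ is reflexive.*

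**Proof.** Let $\partial=\partial_F^\pm$ in case (a) and $\partial=\partial_D$ in case (b). Fix $\lambda>g(0)$. The set $C=\{g<\lambda\}^\circ$ is closed and convex. It is bounded because $\{g<\lambda\}$ is a neighborhood of $0$.

Suppose that $C$ is not weakly compact, and take $\mathbf f$ from Lemma 2. By the definition of the polar,
$$g(h-w)\ge\lambda\qquad\forall h\in K_1(\mathbf f),\ \forall w\in W(\mathbf f).\tag{12}$$
Let $Z$ be the closed linear span of $\mathbf f$. For $w\in W(\mathbf f)$, define a function on the separable Banach space $Z\times\mathbb R$ by
$$G_w(u,s)=g(u-sw).$$
It is continuous, and in case (b) it is locally Lipschitz.

*Claim.* For each $G\in\{G_w:w\in W(\mathbf f)\}$ and each $\mathbf a\prec\mathbf f$, there is $\mathbf h\prec\mathbf a$ such that $G_w\ne G$ for all $w\in W(\mathbf h)$.

To prove the claim, delete finitely many terms so that $\mathbf a$ lies in $K_1(\mathbf f)$. By (12), $G(h,1)\ge\lambda$ for all $h\in K_1(\mathbf a)$, while $G(0,0)=g(0)$. Apply Proposition 2 to $G$ at the origin, with the sequence $(a_n,1)$ and with $r=(\lambda-g(0))/2>0$. We obtain $(u,s)\in Z\times\mathbb R$ and $h_n\in K_n(\mathbf a)$ such that
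$$\liminf_n\langle\eta,(h_n,1)\rangle\ge r\qquad\forall\eta\in\partial G(u,s).$$
Suppose $G_w=G$ for some $w\in W(\mathbf h)$. Choose $\xi\in\partial g(u-sw)\cap E$. By (2), the functional $(u',s')\mapsto\langle\xi,u'-s'w\rangle$ belongs to $\partial G(u,s)$. Hence $\liminf_n\langle\xi,h_n\rangle\ge\langle\xi,w\rangle+r$, which contradicts (1). The claim follows.

Now let $D$ be a countable dense subset of $Z\times\mathbb R$. For $(u,s)\in D$, the function $w\mapsto g(u-sw)$ is weak\* Borel. By Lemma 1, there is $\mathbf a\prec\mathbf f$ such that all these functions are constant on $W(\mathbf a)$. The continuous functions $G_w$, $w\in W(\mathbf a)$, thus agree on $D$, so they all equal one function $G$. This contradicts the claim, because $\emptyset\ne W(\mathbf h)\subseteq W(\mathbf a)$. We conclude that $C$ is weakly compact.

The set $\{g^*\le c\}$ is weakly closed. For $\lambda>\max\{g(0),-c\}$ it is contained in $(\lambda+c)\{g<\lambda\}^\circ$, so it is weakly compact.

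Finally, suppose that $\{g<\lambda\}$ is nonempty and bounded. The hypotheses are invariant under translations of $E^*$, so we may assume that this set contains $0$. Its polar is then weakly compact and contains a ball, and $E$ is reflexive. ■

James's theorem is the case in which $g$ is a support function. More generally, let $f:E\to(-\infty,\infty]$ be proper, and suppose that $f-y$ attains its minimum for every $y\in E^*$. Then $g=f^*$ is finite, convex, and weak\* lower semicontinuous, hence continuous. The minimizers are subgradients of $g$, and $\{f\le c\}\subseteq\{g^*\le c\}$. Theorem 1 thus recovers the relative weak compactness of the sublevel sets of $f$ proved in [21] and [25].

**Remark 1** Measurability was used only to contradict the claim. It is unnecessary when the dual ball is weak\* sequentially compact, for instance when $E$ is separable: a weak\* convergent subsequence $\mathbf a$ of $\mathbf f$ has a singleton $W(\mathbf a)$.

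Under the continuum hypothesis it is unnecessary for every $E$. There are then only $\aleph_1$ continuous functions on $Z\times\mathbb R$, so the functions $G_w$ can be listed as $(G^\alpha)_{\alpha<\omega_1}$. Use the claim at each stage, preceded by point 1 of Lemma 1 at limit stages. This builds a $\prec$-decreasing family $\mathbf h^\alpha\prec\mathbf f$ with $G_w\ne G^\alpha$ for all $w\in W(\mathbf h^\alpha)$. By compactness, some $w$ belongs to every $W(\mathbf h^\alpha)$, and then $G_w$ is missing from the list. We do not know whether measurability can be dropped in general without an additional axiom.

We turn to sets. A *starlike body* in $E^*$ is a set $\{q\le1\}$, where $q:E^*\to[0,\infty)$ is continuous and positively homogeneous.

**Corollary 1** *A Banach space $E$ is reflexive if and only if $E^*$ contains a weak\* compact starlike body that has, at each boundary point $b$, a Fréchet normal $\xi\in E$ with $\langle\xi,b\rangle=1$.*

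**Proof.** If $E$ is reflexive, take the dual ball. Conversely, let $S=\{q\le1\}$ be such a body. Then $q$ is weak\* lower semicontinuous and positive away from $0$, and the boundary of $S$ is $\{q=1\}$.

We check that the normal $\xi$ at $b$ is a Fréchet subgradient of $q$ at $b$. Otherwise, there are $\varepsilon>0$ and $0\ne k_n\to0$ with
$$q(b+k_n)\le c_n:=1+\langle\xi,k_n\rangle-\varepsilon\|k_n\|.$$
For large $n$, the point $y_n=(b+k_n)/c_n$ lies in $S$. Moreover, $\|y_n-b\|=O(\|k_n\|)$ and $\langle\xi,y_n-b\rangle=\varepsilon\|k_n\|/c_n$. This contradicts (3).

By homogeneity, $q$ has a Fréchet subgradient in $E$ at every nonzero point, and $0$ is one at the origin. Theorem 1 applies. ■

For separable spaces, no assumption on the shape of the set is required.

**Theorem 2** *Let $E$ be a separable Banach space and let $S\subseteq E^*$ be closed, with nonempty interior. Suppose that $S$ has a nonzero Fréchet normal in $E$ at each boundary point. Then every $\zeta\in E^{**}$ that is bounded above on $S$ belongs to $E$. In particular, if $S$ is bounded, then $E$ is reflexive.*

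**Proof.** After a translation, $0\in\operatorname{int}S$. Suppose that $\zeta\in E^{**}\setminus E$ is bounded above on $S$. On the dual of a separable Banach space, weak\* sequentially continuous linear functionals are weak\* continuous [9, Section V.12]. So some weak\* null sequence $\mathbf a$ has $\langle\zeta,a_n\rangle\not\to0$. Passing to a subsequence and multiplying by a scalar, we may assume that $\langle\zeta,a_n\rangle\ge1+\sup_S\zeta$ for all $n$. The sequence $\mathbf a$ is bounded, and $K_1(\mathbf a)\cap S=\emptyset$.

Choose a sequence $(v_j)$ in the unit ball of $E^*$ that separates the points of $E$. For $\varepsilon>0$, the set
$$T=\Big\{\varepsilon\sum_j2^{-j}c_jv_j:|c_j|\le1\ \ \forall j\Big\}$$
is norm compact and convex, contains $0$, and satisfies
$$\max_{v\in T}\langle\xi,v\rangle>0\qquad\forall\xi\in E\setminus\{0\}.\tag{13}$$
Take $\varepsilon$ so small that $2T\subseteq\operatorname{int}S$, and define
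$$U=\{(y,s)\in E^*\times[0,1]:y+(2-s)T\subseteq\operatorname{int}S\}.$$
This set is relatively open because $T$ is compact. It contains $(0,0)$ and misses $K_1(\mathbf a)\times\{1\}$. Take $z$, $\tau$, $t_n$, and $h_n\in K_n(\mathbf a)$ from Lemma 3, and put $\sigma=2-\tau$. Then
$$z-t_nh_n+(\sigma+t_n)T\subseteq S\qquad\forall n.\tag{14}$$
Letting $n\to\infty$ gives $z+\sigma T\subseteq S$. Since $(z,\tau)\notin U$, there is $v\in T$ such that $b=z+\sigma v$ is a boundary point of $S$. Let $\xi\in E\setminus\{0\}$ be a Fréchet normal at $b$.

For $v'\in T$ and $0<t\le\sigma$, the point $b+t(v'-v)$ lies in $z+\sigma T\subseteq S$. By (3), $v$ maximizes $\xi$ over $T$, so $\langle\xi,v\rangle>0$ by (13). On the other hand, (14) gives $b+t_n(v-h_n)\in S$. Since $(h_n)$ is weak\* null, (3) yields
$$\langle\xi,v\rangle=\lim_n\langle\xi,v-h_n\rangle\le0,$$
a contradiction. ■

Unlike Theorem 1, this result does not extend to all Banach spaces.

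**Proposition 3** *There are a nonreflexive Banach space $E$ and a weak\* compact set $S\subseteq E^*$ with nonempty interior that has a nonzero Fréchet normal in $E$ at each boundary point.*

**Proof.** Let $\Gamma$ be the unit sphere of $\ell^1=c_0^*$ and let $E=c_0\oplus\ell^2(\Gamma)$, so that $E^*=\ell^1\oplus\ell^2(\Gamma)$. For $\gamma\in\Gamma$ and $k\in\mathbb N$, choose $\xi_{\gamma,k}$ in the unit ball of $c_0$ with $\langle\xi_{\gamma,k},\gamma\rangle\ge1-1/k$. Put $\psi(s)=\max\{s,0\}^2$ and
$$\varphi_\gamma(y)=\sum_k2^{-k}\psi\Big(1-\frac1k-\langle\xi_{\gamma,k},y\rangle\Big),\qquad m(s)=\sum_k2^{-k}\psi\Big(1-\frac1k-s\Big).$$
Each $\varphi_\gamma$ is weak\* continuous on bounded subsets of $\ell^1$. Since $\psi'$ is Lipschitz, $\varphi_\gamma$ is Fréchet differentiable, with derivative in $c_0$. Also, $\varphi_\gamma(\gamma)=0$ and $\varphi_\gamma(y)\ge m(\|y\|)$, where $m$ is continuous and positive on $[0,1)$. Consider the weak\* compact set
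$$S=\{(y,v):\|y\|\le1,\ \|v\|\le1,\ |v_\gamma|\le\varphi_\gamma(y)\ \ \forall\gamma\in\Gamma\}.$$

Suppose that $(y,v)\in S$ has $\|v\|<1$ and $|v_\gamma|<\varphi_\gamma(y)$ for all $\gamma$. Then $\|y\|<1$, since otherwise the strict inequality fails for $\gamma=y$. All but finitely many $\gamma$ have $|v_\gamma|<m(\|y\|)/2$, and the constraints for these $\gamma$ hold on a common neighborhood of $(y,v)$. The finitely many other constraints hold near $(y,v)$ by continuity. So $(y,v)$ is an interior point of $S$. This applies in particular to $(0,0)$.

At a boundary point $(y,v)$, therefore, either $\|v\|=1$, or $\theta v_\gamma=\varphi_\gamma(y)$ for some $\gamma\in\Gamma$ and $\theta\in\{-1,1\}$. In the first case, $(0,v)\in E$ is a nonzero normal. In the second, $(y,v)$ maximizes over $S$ the Fréchet differentiable function $(y',v')\mapsto\theta v'_\gamma-\varphi_\gamma(y')$. Its derivative $(-\varphi_\gamma'(y),\theta1_{\{\gamma\}})$ is then a nonzero Fréchet normal in $E$. ■

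For monotone functionals, the conclusion bears on $g$ itself. Ordinal and directional information suffices, and neither a predual nor measurability is involved.

**Theorem 3** *Let $X$ be a complete M-space, let $g:X\to\mathbb R$ be monotone and continuous, and let $u_1\ge u_2\ge\cdots\ge0$. Put $B=\{\xi\in X^*:\langle\xi,u_n\rangle\to0\}$. Assume one of the following:*

*(a) $g$ satisfies (4) and $\Pi g(x)\cap B\ne\emptyset$ for all $x\in X$;*

*(b) $g$ is locally Lipschitz and $\partial_Dg(x)\cap B\ne\emptyset$ for all $x\in X$.*

*Then $\lim_ng(x+u_n)=g(x)=\lim_ng(x-u_n)$ for all $x\in X$.*

**Proof.** Both hypotheses pass to $x\mapsto-g(-x)$, with (U) and (L) exchanged. So it is enough to prove the first equality. Put $\lambda=\lim_ng(x+u_n)\ge g(x)$. Every convex combination of the $u_n$ dominates some $u_N$. By monotonicity and continuity,
$$g(x+h)\ge\lambda\qquad\forall h\in K_1(\mathbf u).\tag{15}$$
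In case (b), inequalities (11) and (15) give $\lambda\le g(x)$.

In case (a), suppose $\lambda>g(x)$. Choose $\varepsilon>0$ with $g(x+\varepsilon e)<\lambda$, and put $y=x+\varepsilon e$ and $a_n=u_n-\varepsilon e$. By (15), Lemma 4 applies with $K_n=K_n(\mathbf a)$ and $r=0$. Let $z$, $\delta$, $t_n$, and $h_n$ be as in that lemma.

Choose $\xi\in\Pi g(z)\cap B$, and then $m$ with $\langle\xi,a_m\rangle<0$. The positive cone is closed, so $h_n\le a_m$ for all $n\ge m$. By (6),
$$g(z-t_na_m)\le g(z-t_nh_n)<g(z)\qquad\forall n\ge m.$$
Hence $\xi$ does not satisfy (L). Given $t\in(0,\delta]$, take $n\ge\max\{m,1/t\}$. By (7),
$$g(z+ta_m)\ge g(z+th_n)\ge g(z).$$
By (5), $\xi$ does not satisfy (U) either. This contradicts $\xi\in\Pi g(z)$. ■

In the next two corollaries, $X$ is $B(\Omega,\Sigma)$ or $L^\infty(\Omega,\Sigma,P)$. In the second space, pointwise convergence is understood almost surely.

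**Corollary 2** *Let $g:X\to\mathbb R$ be monotone and continuous. Then $g$ has the Lebesgue property in each of these cases:*

*(a) $g$ satisfies (4) and has a countably additive local prior at every point;*

*(b) $g$ is locally Lipschitz and every $\partial_Dg(x)$ contains a countably additive measure.*

**Proof.** Let $(x_n)$ be bounded and converge pointwise to $x$. Then $u_n=\sup_{m\ge n}|x_m-x|$ decreases pointwise to $0$, so $\langle\xi,u_n\rangle\to0$ for every countably additive $\xi\in X^*$. Since $g(x-u_n)\le g(x_n)\le g(x+u_n)$, Theorem 3 gives $g(x_n)\to g(x)$. ■

This becomes a characterization when $g$ has, at each point, a Greenberg-Pierskalla differential or a nonzero Fréchet subgradient or supergradient. The type may vary with the point.

**Corollary 3** *Let $g:X\to\mathbb R$ be monotone and continuous, and let it satisfy (4). Suppose that $R(x)=\partial^N_{GP}g(x)\cup(\partial_F^\pm g(x)\setminus\{0\})$ is nonempty for every $x$. Then these conditions are equivalent:*

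*(i) $g$ has the Lebesgue property;*

*(ii) for every $x$, all elements of $R(x)$ are countably additive;*

*(iii) for every $x$, some local prior at $x$ is countably additive.*

**Proof.** (i) implies (ii). Let $\xi\in R(x)$ and $A_n\downarrow\emptyset$. Since $\xi$ is positive, $c=\lim_n\xi(A_n)$ exists and is nonnegative. Suppose $c>0$. If $\xi\in\partial^N_{GP}g(x)$, then $g(x+ce-1_{A_n})\le g(x)$ for all $n$. Thus $g(x+ce)\le g(x)$, against (4). If $\xi$ is a Fréchet subgradient, then for some fixed $t>0$ we have $g(x+t1_{A_n})\ge g(x)+tc/2$ for all $n$, against (i). For a supergradient, use $x-t1_{A_n}$ instead.

(ii) implies (iii). This follows from point 1 of Proposition 1.

(iii) implies (i). This is case (a) of Corollary 2. ■

**Remark 2** Suppose, in addition, that $g$ is quasiconcave and that its Clarke-Rockafellar differential $\partial_{CR}g(x)$ is nonempty and does not contain $0$, for every $x$. By [6, Proposition 3], normalized elements of $\partial_{CR}g(x)$ belong to $\partial^N_{GP}g(x)$. Conditions (i)–(iii) then hold if and only if every $\partial_{CR}g(x)$ has a countably additive element.

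The first example below shows that this last equivalence fails without quasiconcavity, so the Clarke-Rockafellar differential cannot replace the differentials used above. The other two concern continuity and completeness.

**Example 1** Let $A\subseteq\mathbb R$ be a Borel set such that both $A$ and its complement have positive measure in every nondegenerate interval. Then $\phi(s)=\int_0^s1_A$ is Lipschitz and strictly increasing, and $\phi'=0$ on a dense set. On $\ell^\infty$, let
$$g(x)=x_1+\phi(\limsup_nx_n).$$
This function is monotone and Lipschitz, and $g(x+te)\ge g(x)+t$ for $t\geq 0$, so $0\notin\partial_{CR}g(x)$. On a dense set, its Fréchet derivative is the Dirac measure at $1$. That measure therefore belongs to $\partial_{CR}g(x)$ for every $x$. Yet $g(1_{\{n,n+1,\dots\}})=\phi(1)>g(0)$ for all $n\ge2$, so the Lebesgue property fails.

Likewise, on any dual space, $y\mapsto\phi(\|y\|)$ is Lipschitz and weak\* lower semicontinuous. The open unit ball is one of its strict sublevel sets, and $0$ belongs to its Clarke-Rockafellar differential everywhere.

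**Example 2** On any dual space, $g(y)=\lceil\|y\|\rceil$ is weak\* lower semicontinuous and has bounded sublevel sets. Every point is a local minimum, so $0$ is a Fréchet subgradient everywhere. Continuity in Theorem 1 thus cannot be replaced by weak\* lower semicontinuity.

**Example 3** On the incomplete M-space of simple functions on $\mathbb N$, let $g(x)=\min_nx_n$. Every $\partial^N_{GP}g(x)$ contains a Dirac measure, but $g(-1_{\{n,n+1,\dots\}})=-1<g(0)$ for all $n$. Theorem 3, in contrast with the results of [6], needs completeness.

## 4 Appendix

**Proof of Lemma 1.** 1. For each $j$, choose a term $b_j$ of $\mathbf a^j$ with index so large that $b_j\in K_j(\mathbf a^i)$ for all $i\le j$. Then $\mathbf b$ lies in $K_1(\mathbf a^1)$, so it is bounded. Moreover, $b_j\in K_n(\mathbf a^i)$ whenever $j\ge\max\{i,n\}$. Hence $\mathbf b\prec\mathbf a^i$ for all $i$.

2. Say that $\mathbf b$ *decides* $A\subseteq E^*$ if $W(\mathbf b)$ is contained in $A$ or disjoint from $A$. If $\mathbf b$ decides $A$, so does every $\mathbf c\prec\mathbf b$. Let $\mathcal M$ be the family of sets $A$ such that, for every bounded sequence $\mathbf c$, some $\mathbf b\prec\mathbf c$ decides $A$.

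Given countably many members of $\mathcal M$ and a bounded sequence $\mathbf c$, successive choices and point 1 produce one $\mathbf b\prec\mathbf c$ that decides all of them. Such a $\mathbf b$ decides their union as well. Since $\mathcal M$ is closed under complements, it is a $\sigma$-algebra.

Let $A$ be weak\* open and let $\mathbf c$ be bounded. If $W(\mathbf c)\cap A=\emptyset$, then $\mathbf c$ decides $A$. Otherwise, take $w\in W(\mathbf c)\cap A$ and a weak\* closed convex weak\* neighborhood $V\subseteq A$ of $w$. Since $w$ lies in the weak\* closure of $K_n(\mathbf c)$, we can pick $b_n\in K_n(\mathbf c)\cap V$. Then $\mathbf b\prec\mathbf c$ and $W(\mathbf b)\subseteq V\subseteq A$. So $\mathcal M$ contains all weak\* Borel sets.

Finally, choose $\mathbf b\prec\mathbf a$ that decides $\{\varphi>s\}$ for each of the given functions $\varphi$ and each rational $s$. Each $\varphi$ is then constant on $W(\mathbf b)$. ■

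**Proof of Lemma 2.** We use Grothendieck's criterion [15]: a bounded set $C\subseteq E$ is relatively weakly compact if and only if the iterated limits
$$\alpha=\lim_n\lim_k\langle\xi_k,f_n\rangle\qquad\text{and}\qquad\beta=\lim_k\lim_n\langle\xi_k,f_n\rangle$$
agree whenever they exist, for all sequences $(\xi_k)$ in $C$ and all bounded sequences $(f_n)$ in $E^*$.

Our $C$ is weakly closed and not weakly compact, so there are such sequences with $\alpha\ne\beta$. Multiplying $\mathbf f$ by a scalar, we may assume that $\alpha-\beta=3$. Deleting finitely many terms, we may also assume that $\lim_k\langle\xi_k,f_n\rangle\ge\beta+2$ for all $n$.

Let $w\in W(\mathbf f)$. By (1), $\langle\xi_k,w\rangle=\lim_n\langle\xi_k,f_n\rangle$, and this tends to $\beta$. Hence $\lim_k\langle\xi_k,h-w\rangle\ge2$ for every convex combination $h$ of the $f_n$. The support function of the bounded set $C$ is continuous, so $\sup_{\xi\in C}\langle\xi,h-w\rangle\ge2$ for all $h\in K_1(\mathbf f)$. ■

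## References

[1] K. J. Arrow, *Essays in the theory of risk-bearing*, Markham, Chicago, 1971.

[2] D. Azagra and R. Deville, James' theorem fails for starlike bodies, *Journal of Functional Analysis*, 180, 328–346, 2001.

[3] E. Bishop and R. R. Phelps, The support functionals of a convex set, *Proceedings of Symposia in Pure Mathematics*, 7, 27–35, 1963.

[4] B. Cascales, O. F. K. Kalenda, and J. Spurný, A quantitative version of James' compactness theorem, arXiv:1005.5693, 2010.

[5] B. Cascales, J. Orihuela, and A. Pérez, One side James' compactness theorem, arXiv:1508.00496, 2015.

[6] S. Cerreia-Vioglio, F. Maccheroni, and M. Marinacci, On the equality of Clarke-Rockafellar and Greenberg-Pierskalla differentials for monotone and quasiconcave functionals, IGIER Working Paper 561, 2015.

[7] A. Chateauneuf, F. Maccheroni, M. Marinacci, and J.-M. Tallon, Monotone continuous multiple priors, *Economic Theory*, 26, 973–982, 2005.

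[8] F. H. Clarke and Yu. S. Ledyaev, Mean value inequalities, *Proceedings of the American Mathematical Society*, 122, 1075–1083, 1994.

[9] J. B. Conway, *A course in functional analysis*, 2nd ed., Springer, New York, 1990.

[10] F. Delbaen, Differentiability properties of utility functions, in *Optimality and Risk: Modern Trends in Mathematical Finance*, Springer, Berlin, 39–48, 2009.

[11] R. Deville and C. Finet, An extension of Simons' inequality and applications, *Revista Matemática Complutense*, 14, 95–104, 2001.

[12] R. Deville, G. Godefroy, and V. Zizler, *Smoothness and renormings in Banach spaces*, Longman, Harlow, 1993.

[13] P. Ghirardato, F. Maccheroni, and M. Marinacci, Differentiating ambiguity and ambiguity attitude, *Journal of Economic Theory*, 118, 133–173, 2004.

[14] P. Ghirardato and M. Siniscalchi, Ambiguity in the small and in the large, *Econometrica*, 80, 2827–2847, 2012.

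[15] A. Grothendieck, Critères de compacité dans les espaces fonctionnels généraux, *American Journal of Mathematics*, 74, 168–186, 1952.

[16] R. C. James, Weakly compact sets, *Transactions of the American Mathematical Society*, 113, 129–140, 1964.

[17] E. Jouini, W. Schachermayer, and N. Touzi, Law invariant risk measures have the Fatou property, *Advances in Mathematical Economics*, 9, 49–71, 2006.

[18] P. Mankiewicz, On the differentiability of Lipschitz mappings in Fréchet spaces, *Studia Mathematica*, 45, 15–29, 1973.

[19] W. B. Moors and S. White, James' weak compactness theorem: an exposition, arXiv:1705.06406, 2017.

[20] J. Orihuela, Conic James' compactness theorem, arXiv:1610.02763, 2016.

[21] J. Orihuela and M. Ruiz Galán, A coercive James's weak compactness theorem and nonlinear variational problems, *Nonlinear Analysis*, 75, 598–611, 2012.

[22] K. Owari, On the Lebesgue property of monotone convex functions, *Mathematics and Financial Economics*, 8, 159–167, 2014.

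[23] J. D. Pryce, Weak compactness in locally convex spaces, *Proceedings of the American Mathematical Society*, 17, 148–155, 1966.

[24] L. Rigotti, C. Shannon, and T. Strzalecki, Subjective beliefs and ex ante trade, *Econometrica*, 76, 1167–1190, 2008.

[25] J. Saint Raymond, Weak compactness and variational characterization of the convexity, *Mediterranean Journal of Mathematics*, 10, 927–940, 2013.

[26] S. Simons, A convergence theorem with boundary, *Pacific Journal of Mathematics*, 40, 703–708, 1972.
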